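**Research Article**

Claude

*Autonomous unpublished manuscript*

# Exact Recovery and Error Exponents of Kriging Imputation for Missing at Random Spatial Data

We ask how accurately a missing response in a functional regression on $\mathbb Z^N$ can be predicted linearly from the observed ones. The regression function is treated as known. The errors are stationary, have a spectral density, and are independent of the covariates and of the response indicators. The indicators form a stationary mixing field with mean $p$. We prove that, almost surely, every missing response is recovered exactly if the spectral density is positive on a fraction at most $p$ of the frequencies, and that otherwise none is. For a class of covariances that includes the Gaussian model with large scale $s$, the mean square error given the pattern equals an upper $p$-quantile of the spectral density, to exponential order. For the Gaussian model in the plane it is $\exp\{-(\pi p+o(1))s^2\}$ when $p\le\pi/4$. In the Gaussian model we also show that prediction reaches a distance of order $p^{1/N}s^2$ when the indicators are independent, and we find the constant on the line.

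## 1. Introduction

Monitoring networks often record a curve at every station but fail to record the response at some of them. Functional regression with responses missing at random (MAR) was studied in [1] for independent data and in [2] for ergodic data. Alshahrani et al. [3] treat lattice data. They discard the incomplete sites, and the asymptotic variance of their kernel estimator is divided by the response probability.

The errors in the model of [3] are independent, but those in its simulations form a field with covariance $\exp(-\|j\|^2/s^2)$, up to a constant factor. In such a field, an unrecorded response leaves a trace on its neighbours. So how much of a response is really lost when it is missing at random? We show that the mixing condition of [3], placed on the response indicators, is enough to answer this in every dimension. The recovery threshold and the error exponent depend on the missingness mechanism only through the overall response rate.

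For one missing value in an otherwise complete sequence, the error is the harmonic mean of the spectral density, by Kolmogorov's formula [4]; see [5] for a survey and [6] for complete grids. When infinitely many values are missing, exact recovery is a completeness problem for exponentials. On the line, with an interval as spectrum, it is governed by the theory of [7], and random frequencies are considered in [8]. Landau's conditions [9] cover general spectra and dimensions, but they are necessary conditions for stable recovery, which random samples typically do not allow [10]. Completeness for general measurable spectra is known for specially constructed sets [11] and for a determinantal pattern built from the spectrum itself [12].

The closest work we know is [13], which studies independent erasures of a noisy Gaussian sequence by random matrix methods. There the smaller of the response rate and the bandwidth governs the information per site at low noise. Our Theorem 1 has the same threshold, but it applies to each individual site, in any dimension, for dependent patterns.

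For the Gaussian covariance, the usual error bounds involve the fill and separation distances of the design, and their exponents do not match [14]. The eigenvalue bound of [15] is a lower bound on the average error. We know of no earlier exact exponent for random patterns in dimension $N\ge2$.

Sections 2 and 3 describe the model and the hypotheses. Section 4 states the results, Section 5 applies them to the error field simulated in [3], and Section 6 contains the proofs.

## 2. The Predictor and the Spatial Model

Consider the model
$$Y_j=m(X_j)+\varepsilon_j,\qquad j\in\mathbb Z^N, \tag{1}$$
where $X_j$ takes values in a semimetric space and is always observed. Put $\delta_j=1$ if $Y_j$ is observed and $\delta_j=0$ otherwise, and let
$$S=\{j:\delta_j=1\},\qquad p(x)=\mathbb P(\delta_0=1\mid X_0=x),\qquad p=\mathbb E\,p(X_0).$$
Kriging imputes $Y_0$ by
$$m(X_0)+\sum_{j\in S\setminus\{0\}}c_j\,(Y_j-m(X_j)). \tag{2}$$
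For a fixed set $T\subset\mathbb Z^N$, let $V(T)$ be the squared $L^2$ distance from $\varepsilon_0$ to the linear span of $\{\varepsilon_j:j\in T\}$. We study the random variables
$$v=V(S\setminus\{0\}),\qquad v(t)=V(S\cap\{j:j_1\ge t\}). \tag{3}$$
Under (H1) below, $v$ is the smallest mean square error of (2) given the pattern. The quantity $v(t)$ is the error at distance $t$ beyond the edge of a surveyed half-space. A missing response $Y_j$ is *recoverable* if $\varepsilon_j$ lies in the closed span of $\{\varepsilon_u:u\in S\}$.

Finite sums in (2) approach the error $v$. In a fixed finite sum, replacing $m$ by an estimator that is consistent at the design points changes the prediction by $o_P(1)$. This is why we treat $m$ as known.

## 3. Notations and Hypotheses

Let $\mu$ be the uniform probability on the torus $[-\pi,\pi]^N$, and let $\|\theta\|$ be the distance from $\theta$ to $0$ on the torus. For $F$ in the complex space $\ell^2(\mathbb Z^N)$, write $\widehat F(\theta)=\sum_uF(u)e^{-\mathrm iu\cdot\theta}$. For a measurable set $K$, let $PW_K$ be the space of $F\in\ell^2$ with $\widehat F=0$ almost everywhere outside $K$. We write $\mathbf 1_j$ for the unit vectors and $P_W$ for the orthogonal projection onto $W$. We say that $F$ *isolates $j$ from $T$* if $F(j)=1$ and $F=0$ on $T\setminus\{j\}$.

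**(H1)** The field $(X_j,\delta_j)$ is strictly stationary and independent of $(\varepsilon_j)$, and $0<p<1$.

**(H2)** The field $(\varepsilon_j)$ is centered and weakly stationary, with spectral density $f$. Thus, for finitely supported $c$,
$$\mathbb E\Big|\sum_uc(u)\varepsilon_u\Big|^2=\int|\widehat c|^2f\,d\mu. \tag{4}$$

**(H3)** There is a function $\varphi(t)\to0$ such that, for finite sets $E,E'$ and events $A\in\sigma(\delta_j,j\in E)$, $B\in\sigma(\delta_j,j\in E')$,
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')).$$

**(H4)** We have $\delta_j=\mathbb 1\{U_j\le p(X_j)\}$, where the $U_j$ are independent uniform variables, independent of $(X,\varepsilon)$, and $p(\cdot)\le\bar p\le1$.

The *Gaussian model* is the covariance $\exp(-\|j\|^2/s^2)$. By Poisson summation, its spectral density satisfies, for $s\ge1$,
$$1\le\frac{f_s(\theta)}{(s\sqrt\pi)^N\,e^{-s^2\|\theta\|^2/4}}\le3^N. \tag{5}$$

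*Comments on the assumptions.*

(i) (H1) implies the MAR condition of [3]. The errors need not be normally distributed.

(ii) (H3) is condition (7)–(8) of [3], imposed on the indicators and with no rate. Under (H4), the indicators inherit it from the covariates.

(iii) We use (H3) only to know that the tail $\sigma$-field $\bigcap_R\sigma(\delta_j,\|j\|>R)$ is trivial. Indeed, for fixed $E$ the bound does not grow with $|E'|$. A tail event is therefore independent of every cylinder event, and hence of itself.

(iv) (H4) is needed only in Theorem 3(ii).

## 4. Theoretical Results

The first result says that recovery is all or nothing, and it covers the critical case.

**Theorem 1.** *Assume (H1)–(H3). If $p\ge\mu(f>0)$, then almost surely every missing response is recoverable. If $p<\mu(f>0)$, then almost surely none is.*

The second result gives the size of the error. In statements involving $s$, the pattern is held fixed while the covariance varies, and we write $v_s$ and $v_s(t)$ for (3).

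**Theorem 2.** *Assume (H1)–(H3).*

*(i) Let $\mu(K_1)>p$ and $\mu(K_2)>1-p$. There are almost surely finite variables $M_1,M_2$, depending only on $S,K_1,K_2$, such that for all bounded spectral densities $f$,*
$$M_1^{-1}\inf_{K_1}f\le v\le M_2\sup_{K_2}f. \tag{6}$$

*(ii) Let $\lambda_s\to\infty$, and suppose that $\lambda_s^{-1}\log f_s\to-Q$ uniformly, with $Q$ bounded. Suppose that $Q$ has a unique $p$-quantile $q$, in the sense that $\mu(Q<q+\eta)>p$ and $\mu(Q>q-\eta)>1-p$ for all $\eta>0$. Then $\lambda_s^{-1}\log v_s\to-q$ almost surely.*

*(iii) In the Gaussian model, define $r_N(p)$ by $\mu(\|\theta\|\le r_N(p))=p$. Then, as $s\to\infty$,*
$$s^{-2}\log v_s\longrightarrow-\,r_N(p)^2/4\quad\text{almost surely}. \tag{7}$$

The third result shows how missingness shortens the reach of prediction.

**Theorem 3.** *Assume (H1)–(H3) and the Gaussian model. Let $t=\lceil\gamma s^2\rceil$ with $\gamma>0$ fixed. The following hold almost surely as $s\to\infty$.*

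*(i) If $\gamma\le p^{1/N}/15000$, then $v_s(t)\to0$.*

*(ii) Under (H4), if $\gamma\ge14\sqrt N\,\bar p^{1/N}$, then $v_s(t)\to1$. This remains true when all observed sites with $\|j\|\ge t$ are used.*

*(iii) If $N=1$, then $v_s(t)\to0$ for $\gamma<\frac p2\log2$, and $v_s(t)\to1$ for $\gamma>\frac p2\log2$.*

For independent indicators we may take $\bar p=p$, so the reach has order $p^{1/N}s^2$. The theorems rest on the following lemmas.

**Lemma 4.** *Let $S$ be any stationary random set with $\mathbb P(0\in S)=p$, and let $W_K=\{F\in PW_K:F=0\text{ on }S\}$. Then $\mathbb E\|P_{W_K}\mathbf 1_0\|^2\ge\mu(K)-p$.*

**Lemma 5.** *Suppose in addition that $S$ has a trivial tail $\sigma$-field and that $\mu(K)>p$. Then, almost surely, every site is isolated from $S$ by some element of $PW_K$.*

**Lemma 6.** *Let $S$ contain each site independently with probability $\bar p$, and put $a=\pi\min(1,4\bar p)^{1/N}$. Let $K^*$ be the image of $[-3a,3a]^N$ in the torus. Almost surely, every sufficiently distant site $j$ is isolated from $S$ by some $G_j\in PW_{K^*}$ with $\|G_j\|\le e^{o(\|j\|)}$.*

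**Lemma 7.** *Let $Z$ be a centered process on $\mathbb R$ with covariance $e^{-u^2/s^2}$, and let $0<x_1<\dots<x_n$. The error of the best linear prediction of $Z(0)$ from $Z(x_1),\dots,Z(x_n)$ increases in each $x_k$.*

Lemma 5 is the main step. Applied to the observed sites, it bounds the error from below. Applied to the missing sites, it constructs a predictor. Its proof combines a dimension count with a zero–one law, a scheme that parallels the analysis of erasure codes in [16].

## 5. Application Results

The numbers in this section come from the formulas above. No simulation is involved.

*5.1. The Planar Gaussian Model.* For $N=2$, (7) reads $v_s=\exp\{-(q+o(1))s^2\}$. If $p\le\pi/4$, the disc of radius $r_2(p)$ fits inside the torus, and $q=\pi p$. For larger $p$ we have $q=\pi^2\rho^2/4$, where $\rho\in(1,\sqrt2)$ solves
$$p=\sqrt{\rho^2-1}+\rho^2\big(\pi/4-\arccos(1/\rho)\big).$$
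The rates $0.69$ and $0.86$ below are close to those of the ozone data and of one simulation setting in [3].

| Response rate $p$ | 0.50 | 0.69 | 0.86 | $\to1$ |
|---|---|---|---|---|
| Exponent $q$ | 1.6 | 2.2 | 2.8 | 4.9 |

Losing 14% of the responses thus removes more than 40% of the exponent.

*5.2. Comparison with a Regular Pattern.* Observe one colour of a chessboard, chosen by a fair coin. This pattern is stationary and ergodic, with $p=1/2$. Put $\tilde f=f(\cdot+(\pi,\pi))$. At a missing site, the transfer function of a predictor changes sign under this shift. Minimizing (4) over each pair of frequencies gives
$$v=\int\frac{2f\tilde f}{f+\tilde f}\,d\mu .$$
By (5), the exponent in the Gaussian model is $\pi^2/8\approx1.23$. Every mixing pattern with the same rate has exponent $\pi/2\approx1.57$. Responses missing at random are therefore imputed exponentially better than responses missing on a chessboard. The example also shows that ergodicity cannot replace (H3).

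No stationary pattern of rate $p$ achieves a fixed exponent larger than that of (7) at all its missing sites. To see this, apply Lemma 4 to a ball $K$ slightly larger than the one of measure $p$. With positive probability, the origin is missing and is isolated from $S$ by an element of $PW_K$. Inequality (8) below then applies.

## 6. Proofs of the Main Results

Call a bounded operator on $\ell^2$ that depends measurably on $S$ *covariant* if translating $S$ conjugates the operator by the same translation. Call a closed subspace $W$ covariant if $P_W$ is, and put
$$\dim W=\mathbb E\|P_W\mathbf 1_0\|^2 .$$
This is the von Neumann dimension [17]. It is additive over orthogonal sums, $\dim PW_K=\mu(K)$, and $\dim\ell^2(S)=p$. By stationarity, $\dim W=0$ forces $W=\{0\}$ almost surely. The projections and distances used below are measurable, being limits of ones that depend on finitely many indicators. We recall a standard fact.

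**Lemma 8.** *If a covariant operator $T$ maps a covariant subspace $W$ injectively into a covariant subspace $W'$, then $\dim W\le\dim W'$.*

*Proof.* The partial isometry $U$ in the polar decomposition of $TP_W$ is covariant, with $U^*U=P_W$ and $UU^*\le P_{W'}$. By stationarity,
$$\dim W=\sum_j\mathbb E|\langle U\mathbf 1_0,\mathbf 1_j\rangle|^2=\sum_j\mathbb E|\langle U\mathbf 1_{-j},\mathbf 1_0\rangle|^2=\mathbb E\|U^*\mathbf 1_0\|^2\le\dim W'.\qquad\square$$

We also need one inequality. Suppose that $F\in PW_K$ isolates $j$ from $S$, and that $c$ is finitely supported in $S\cup\{j\}$. Then $c(j)=\langle c,F\rangle$. Parseval's identity, the Cauchy–Schwarz inequality and (4) give
$$|c(j)|^2\,\inf_Kf\le\|F\|^2\;\mathbb E\Big|\sum_uc(u)\varepsilon_u\Big|^2. \tag{8}$$
Here and below, expectations involving $\varepsilon$ are taken with the pattern fixed. Complex coefficients cause no difficulty, since the errors are real and one may take real parts.

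*Proof (Lemma 4).* Restriction to $S$ maps $PW_K\ominus W_K$ injectively into $\ell^2(S)$. Lemma 8 gives $\mu(K)-\dim W_K\le p$. $\square$

*Proof (Lemma 5).* Translation is continuous in $L^1(\mu)$. We can therefore choose points $\theta_n$ so close to $0$ that
$$K'=\{\theta\in K:\ \theta+l\theta_n\in K\text{ for all }n\ge1\text{ and }1\le l\le n\}$$
has $\mu(K')>p$. It suffices that the conditions with index $n$ remove measure less than $2^{-n}(\mu(K)-p)$. We may also require that $j\cdot\theta_n\notin2\pi\mathbb Z$ for all $j\ne0$, since this excludes only a null set.

Let $A_R$ be the event that some $G\in PW_{K'}$ has $G(0)\neq0$ and vanishes on $S\cap\{\|j\|>R\}$. The events $A_R$ increase with $R$, and $A_R\in\sigma(\delta_j,\|j\|>R)$. Their union is thus a tail event.

By Lemma 4, the function $G=P_{W_{K'}}\mathbf 1_0$ has $G(0)=\|G\|^2>0$ with positive probability. Hence the union has probability one.

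On $A_R$, list the sites with $0<\|j\|\le R$ as $j^1,\dots,j^n$, and set
$$F(u)=G(u)\prod_{l=1}^n\big(e^{\mathrm iu\cdot\theta_n}-e^{\mathrm ij^l\cdot\theta_n}\big).$$
Then $F(0)\ne0$ and $F=0$ on $S\setminus\{0\}$. Moreover, $\widehat F$ vanishes outside $\bigcup_{l=0}^n(K'+l\theta_n)\subset K$. So $F/F(0)$ isolates the origin. Stationarity gives the same conclusion at every site. $\square$

*Proof (Lemma 6).* Let $K=[-a,a]^N$. Call a set *admissible* if $0$ is isolated from it by some $F\in PW_K$ with $\|F\|^2\le2/\mu(K)$.

The set $S$ is admissible with probability at least $1/2$. If $\bar p\ge1/4$, take $F=\mathbf 1_0$. Otherwise, $\xi=\|P_{W_K}\mathbf 1_0\|^2$ is at most $\mu(K)$, and its mean is at least $\frac34\mu(K)$ by Lemma 4. Hence $\mathbb P(\xi\ge\mu(K)/2)\ge1/2$, and on this event we take $F=P_{W_K}\mathbf 1_0/\xi$.

We use Talagrand's inequality [18, Theorem 3.1.1]. For a product probability $P$ on $\{0,1\}^\Lambda$, with $\Lambda$ finite, and any set $\mathcal A$ of positive probability,
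$$P\Big(x:\ \min_{y,y'\in\mathcal A}\#\{j:x_j\notin\{y_j,y'_j\}\}\ge n\Big)\le2^{-n}P(\mathcal A)^{-2}.$$
Fix a finite set $\Lambda\not\ni0$. With probability at least $1-2^{2-n}$, the set $S\cap\Lambda$ is then covered by two admissible sets and fewer than $n$ further sites.

For each further site $j$, choose $k$ with $j_k\ne0$, and put $\alpha=\min(a/n,\pi/|j_k|)$. Since $a/n\le\alpha|j_k|\le\pi$, the factor
$$u\mapsto\frac{e^{\mathrm i\alpha u_k}-e^{\mathrm i\alpha j_k}}{1-e^{\mathrm i\alpha j_k}}$$
is bounded by $\pi n/a$. It equals $1$ at $0$, vanishes at $j$, and shifts frequencies by at most $a/n$. Multiply these factors by the two functions attached to the admissible sets. The product $G\in PW_{K^*}$ isolates $0$ from $S\cap\Lambda$, and
$$\|G\|\le\frac{2}{\mu(K)}\Big(\frac{\pi n}a\Big)^n.$$

The event that such a $G$ exists decreases as $\Lambda$ grows. By weak compactness, with probability at least $1-2^{2-n}$ one such $G$ isolates $0$ from all of $S$. Translate this statement to $j$, take $n=\lceil\|j\|^{1/2}\rceil$, and apply the Borel–Cantelli lemma. $\square$

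*Proof (Lemma 7).* We use a sign-counting argument from total positivity [19]. Let $c_k$ be the optimal weights, let $V>0$ be the error, and let $h(u)$ be the covariance of the residual with $Z(u)$. Then $h(0)=V$ and $h(x_k)=0$. Since the weights are optimal,
$$\partial V/\partial x_k=-2c_kh'(x_k).$$
Now
$$e^{u^2/s^2}h(u)=1-\sum_kc_ke^{-x_k^2/s^2}e^{2x_ku/s^2}.$$
By Descartes' rule for exponential sums, the number of real zeros, counted with multiplicity, is at most the number of sign changes in $(1,-c_1,\dots,-c_n)$. Hence $c_k$ has sign $(-1)^{k-1}$, and the $x_k$ are simple zeros and the only zeros. As $h(0)>0$, the derivative $h'(x_k)$ has sign $(-1)^k$. Thus $\partial V/\partial x_k>0$. $\square$

*Proof (Theorem 1).* Put $D=\{f>0\}$. If $\mu(D)>p$, choose $\eta>0$ such that $K=\{f>\eta\}$ has $\mu(K)>p$. Lemma 5 and (8) show that the prediction error is positive at every missing site.

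Now let $\mu(D)\le p$. Define $g_j\in PW_D$ by $\widehat g_j=e^{-\mathrm ij\cdot\theta}\sqrt f$. By (4), the map $\varepsilon_j\mapsto g_j$ is an isometry. It suffices to prove that the covariant subspace
$$W=PW_D\ominus\overline{\operatorname{span}}\{g_j:j\in S\}$$
is almost surely zero.

Given $\eta>0$, choose $K\subset D$ such that $f$ is bounded on $K$, $\mu(K)<p$, and $\mu(D\setminus K)<\eta$. The missing set $S^c$ is stationary and tail trivial, with rate $1-p<\mu(K^c)$. By Lemma 5, almost surely each $j\notin S$ has a function $w_j\in PW_{K^c}$ supported in $S\cup\{j\}$, with $w_j(j)=1$.

Let $H\in W\cap PW_K$, and define $G\in PW_K$ by $\widehat G=\widehat H\sqrt f$. For $j\in S$ we have $G(j)=\langle H,g_j\rangle=0$. For $j\notin S$ we then have $G(j)=\langle G,w_j\rangle=0$, because $PW_K\perp PW_{K^c}$. Hence $G=0$, and so $H=0$.

The projection onto $PW_{D\setminus K}$ is therefore injective on $W$. Lemma 8 gives $\dim W<\eta$, and $\eta$ was arbitrary. $\square$

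*Proof (Theorem 2).* By Lemma 5, some $F\in PW_{K_1}$ isolates $0$ from $S$, and some $w\in PW_{K_2}$ isolates $0$ from $S^c$. Take both of least norm. The lower bound in (6) follows from (8), with $M_1=\|F\|^2$.

Since $f$ is bounded, the series $\sum_uw(u)\varepsilon_u$ converges in $L^2$. It is the error of a prediction of $\varepsilon_0$ from $S\setminus\{0\}$. Hence
$$v\le\int|\widehat w|^2f\,d\mu\le\|w\|^2\sup_{K_2}f,$$
which proves (i).

For (ii), apply (i) with $K_1=\{Q<q+\eta\}$ and $K_2=\{Q>q-\eta\}$. The variables $M_1,M_2$ do not depend on $s$, so every limit point of $\lambda_s^{-1}\log v_s$ lies within $\eta$ of $-q$. Let $\eta\to0$ along a sequence.

Part (iii) follows from (5), with $\lambda_s=s^2$ and $Q=\|\theta\|^2/4$. $\square$

*Proof (Theorem 3(i)).* We first predict many sites inside the half-space very accurately, and then extrapolate from them. Put
$$r=2p^{1/N},\qquad B=[-r,r]^N,\qquad b=\lceil2\pi e/r\rceil\le10p^{-1/N}.$$
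Then $\mu(B)<p$ and $\gamma\le1/(1500b)$.

Identify an integer $l$ with the site $(l,0,\dots,0)$. By Lemma 5, there is a least-norm $w_l\in PW_{B^c}$ that isolates $l$ from $S^c$. The sequence $\|w_l\|$ is stationary and finite. By Birkhoff's theorem, almost surely there is an $M<\infty$ such that, for all large $t$, at least $t/2$ integers $l\in[2t,3t]$ satisfy $\|w_l\|\le M$. Call these integers *good*.

Let $k=\lfloor t/b\rfloor$, and let $J$ be the probability on $[-\pi,\pi]$ with density proportional to
$$\Big(\frac{\sin(b\alpha/2)}{b\sin(\alpha/2)}\Big)^{2k}.$$
This is a nonnegative trigonometric polynomial of degree at most $t$ that equals $1$ at $0$. Its mean is thus at least $1/(2t+1)$. It is at most $e^{-2k}$ for $|\alpha|\ge r/2$, so
$$J(|\alpha|\ge r/2)\le(2t+1)e^{-2k}.$$

For a good $l$, set
$$c(u)=w_l(u)\int e^{\mathrm i(u_1-l)\alpha}\,J(d\alpha).$$
Then $c(l)=1$, and the rest of the support of $c$ lies in $S\cap\{u_1\ge t\}$. For $|\alpha|\le r/2$, the frequencies of $w_l(u)e^{\mathrm iu_1\alpha}$ satisfy $\|\theta\|\ge r/2$. By convexity and (5),
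$$\mathbb E\Big|\sum_uc(u)\varepsilon_u\Big|^2\le M^2\Big(\sup_{\|\theta\|\ge r/2}f_s+(2t+1)e^{-2k}\sup f_s\Big)\le e^{-2t/b+o(t)}, \tag{9}$$
where we used $2\gamma/b\le r^2/16$. So each good $\varepsilon_l$ lies within $e^{-t/b+o(t)}$ of the span of the available errors.

By keeping every $7b$-th good integer, we obtain $n=\lfloor t/(14b)\rfloor$ nodes $l_1<\dots<l_n$ in $[2t,3t]$, with gaps at least $7b$. Their Lagrange polynomials $L_\nu$ satisfy
$$\sum_\nu|L_\nu(0)|\le\sum_\nu\frac{(3t/(7b))^{n-1}}{(\nu-1)!\,(n-\nu)!}=\frac{(6t/(7b))^{n-1}}{(n-1)!}\le e^{6t/(7b)}. \tag{10}$$
Along the axis, the errors have the covariance of the process $Z$ of Lemma 7. The $n$th derivative of $Z$ has variance $(2n)!/(n!\,s^{2n})\le4^nn!/s^{2n}$. Apply the Lagrange remainder formula to the covariance of $Z(u)$ with an arbitrary variable of unit variance. This gives
$$\Big\|\varepsilon_0-\sum_\nu L_\nu(0)\varepsilon_{l_\nu}\Big\|_{L^2}\le\frac{(6t/s)^n}{\sqrt{n!}}\le\Big(\frac{36e\,t^2}{s^2n}\Big)^{n/2}. \tag{11}$$
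The ratio in the last bracket tends to $504e\,b\gamma<1$, so (11) tends to zero. By (9) and (10), the sum in (11) lies within $e^{-t/(7b)+o(t)}$ of the span of the available errors. Hence $v_s(t)\to0$. $\square$

*Proof (Theorem 3(ii)).* Enlarging $S$ can only lower the error, so we may take $S=\{j:U_j\le\bar p\}$. Let $\xi=\sum c(j)\varepsilon_j$ be a finite sum over $S\cap\{\|j\|\ge t\}$, with unit variance. By (5), $f_s\ge e^{-9Na^2s^2/4}$ on $K^*$. Lemma 6 and (8) give $|c(j)|\le e^{9Na^2s^2/8+o(\|j\|)}$. Since $\|j\|^2/s^2\ge\gamma\|j\|$ for $\|j\|\ge t$,
$$|\operatorname{Cov}(\xi,\varepsilon_0)|\le e^{9Na^2s^2/8}\sum_{\|j\|\ge t}e^{-\gamma\|j\|+o(\|j\|)}\le\exp\Big\{\Big(\frac{9Na^2}8-\gamma^2+o(1)\Big)s^2\Big\}.$$
As $a\le4\pi\bar p^{1/N}$ and $18\pi^2<14^2$, this tends to zero uniformly in $\xi$. The error therefore tends to one. $\square$

*Proof (Theorem 3(iii)).* Consider first a complete sequence in the Gaussian model with scale $\sigma$, and put $\zeta=e^{-2/\sigma^2}$. By Jacobi's triple product and Euler's identity, its spectral density is $|g(e^{\mathrm i\theta})|^2$, where for some $C>0$
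$$g(z)=C\prod_{l\ge0}(1+\zeta^{l+1/2}z)=\sum_{k\ge0}\beta_kz^k,\qquad\beta_k=\frac{C\,\zeta^{k^2/2}}{(1-\zeta)\cdots(1-\zeta^k)}.$$
The function $g$ has no zero in the closed unit disc. The $(n+1)$-step prediction error is therefore $\sum_{k\le n}\beta_k^2$, and $\sum_k\beta_k^2=1$.

The ratio $\beta_{k+1}/\beta_k=\zeta^{k+1/2}/(1-\zeta^{k+1})$ decreases in $k$. It tends to $1/(e^{2y}-1)$ when $\sigma\to\infty$ and $k/\sigma^2\to y>0$. This limit crosses $1$ at $y=\frac12\log2$. Comparison with geometric series shows that, when $n/\sigma^2\to y$,
$$\sum_{k\le n}\beta_k^2\longrightarrow\begin{cases}0,&y<\frac12\log2,\\ 1,&y>\frac12\log2.\end{cases} \tag{12}$$

Now let $x_1<x_2<\cdots$ be the points of $S\cap[t,\infty)$, and put $n=\lfloor pt\rfloor$. By Birkhoff's theorem and tail triviality, $\#(S\cap[1,x])\sim px$ almost surely. Hence $x_k=(1+o(1))(n+k)/p$, uniformly in $k\ge1$. For large $t$ and all $k$, we thus have $x_k\le(n+k)/p'$ for a fixed $p'<p$, and the reverse inequality for a fixed $p'>p$.

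Apply Lemma 7 along the segment joining the initial parts of these two sequences, and let the number of points grow. This bounds $v_s(t)$ by the error for the progression $((n+k)/p')_{k\ge1}$, from above if $p'<p$ and from below if $p'>p$. That error is the sum in (12), with $\sigma=p's$ and $y=p\gamma/p'^2$. Choosing $p'$ close to $p$ proves both assertions. $\square$

## 7. Conclusion

Under (H1)–(H3), a missing response is recoverable exactly when the response rate is at least the fraction of frequencies that the errors occupy. For the covariance families of Theorem 2, the same rate selects the spectral quantile that gives the error exponent.

These statements are conditional on the pattern. The error averaged over patterns may be much larger, because of rare large gaps. A nugget of variance $\tau^2$ also keeps the error at or above $\tau^2$. For $N\ge2$, we have found only the order of the prediction reach, and its upper bound uses (H4). We have not determined the exact constant in that case.
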